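# Localized Neural Actor–Critic on Every Bounded-Degree Network: A Size-Independent Error Floor with the Optimal Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Localized actor–critic methods replace the global value function of a networked system by finite-hop critics, and they pay for this with an error floor. Suppose that the variables beyond distance $r$ change a local action-value by at most $c\rho^{r+1}$. Under gradient domination, the known floor of the localized neural actor–critic has order $Nc\rho^{\kappa}$, for $N$ agents and critic radius $\kappa$. A better bound on the norm of the gradient bias cannot remove $N$ in general: on graphs of maximum degree $\Delta$ with $\rho^2(\Delta-1)>1$, the normalized bias can grow polynomially in $N$. We prove that the floor nevertheless stays bounded. In this regime, already at the smallest admissible radius, the last iterate converges at rate $\mathcal O(1/T)$ to a localization floor
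$$\mathcal O(c^{\omega}),\qquad \omega=\frac{\log(\Delta-1)}{2\log(\rho(\Delta-1))}\in\left(\tfrac12,1\right),$$
uniformly in $N$. This holds for the unmodified algorithm when the policy scores are Lipschitz, and for a likelihood-ratio actor step when they are only bounded. The exponent is optimal. We construct smooth, gradient-dominated instances on which every algorithm that sees at most $\frac14\log_{\Delta-1}N$ hops loses $\Omega(c^\omega)$, even with exact local models and unlimited computation.

## 1 Introduction

Wireless, traffic and power systems are controlled by many agents that interact along the edges of a graph. In a networked Markov decision process (MDP), the effect of one agent on another's action-value decays exponentially with their distance, so each agent can learn from a bounded neighborhood (Qu et al., 2020). The aim of this localization is a guarantee that survives as the network grows.

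Anonymous (2026), cited below as [LNAC], gave a policy-gap guarantee for deep critics with $\kappa$-hop inputs. Its main result, Theorem 4.5, assumes that the return is smooth and gradient dominated. It bounds the gap of a random iterate by $\mathcal O(T^{-1/2})$ plus a floor. The return is an average over $N$ agents, so the smoothness and domination constants naturally have order $1/N$. The localization part of the floor then has order $Nc\rho^\kappa$, where $(c,\rho)$ are the decay constants. At a fixed radius the bound thus becomes vacuous on large networks, however weak the coupling $c$ is. [LNAC] lists this as a limitation and compensates with a radius of order $\log N$. On a graph of exponential growth, such a window can contain every agent.

Other size-independent guarantees require the decay to outweigh the growth of the graph (Table 1). The model itself only supplies $\rho=\gamma^{1/(1+b)}$, for discount $\gamma$ and policy radius $b$. Already for $\gamma=0.9$, this gives $\rho^2(\Delta-1)>1$ at every degree $\Delta\ge3$. In that regime the part of the gradient that localization discards can be arbitrarily large (Example 3.1). This paper asks what accuracy remains attainable there, uniformly in $N$.

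**Table 1: Related guarantees.** The last two rows share a setting and a comparator. The others differ.

| Work | Condition linking decay and graph | Guarantee | Localization floor in the policy gap |
|---|---|---|---|
| Qu et al. (2020) | None | Stationarity | – |
| Wang et al. (2026) | $\rho(\Delta-1)<1$ | Stationarity | – |
| Alfano & Rebeschini (2021) | Dobrushin-type | Policy gap | Exponentially small in $\kappa$ |
| [LNAC], Theorem 4.5 | None | Policy gap, random iterate, $T^{-1/2}$ | $\mathcal O(Nc\rho^\kappa)$ |
| **This work** | None | Policy gap, last iterate, $T^{-1}$ | Independent of $N$; $\Theta(c^\omega)$ if $\rho^2(\Delta-1)>1$ |

Our answer uses the smoothness of the return, which [LNAC] assumes but applies only to the ascent step. The discarded part of the objective is a difference of two smooth functions. Its medium-range component has a small gradient, and its long-range component has a small amplitude. A smooth function with such a decomposition cannot have a large slope in any direction in which the actor is free to move. The boundary between the two ranges is a parameter of the proof, so the algorithm never has to look that far.

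Our contributions are as follows.

- **A size-independent floor on every bounded-degree graph.** For the algorithm of [LNAC] with Lipschitz scores, we replace $Nc\rho^\kappa$ by a floor that is independent of $N$ for every $\rho<1$ and every initial distribution. It is $\mathcal O(c^\omega)$ when $\rho^2(\Delta-1)>1$. The bound holds at the last iterate, with rate $\mathcal O(1/T)$ (Theorem 4.4 and Corollary 4.5).
- **The same floor under the original assumptions.** A likelihood-ratio actor step, with the same critics and messages, needs only bounded scores (Theorem 4.6).
- **A matching lower bound.** In every degree $\Delta\ge3$ and for every $\rho\in((\Delta-1)^{-1/2},1)$, no algorithm of range $\frac14\log_{\Delta-1}N$ has a floor of smaller order than $c^\omega$ (Theorem 4.8). In the worst case, the smallest admissible radius is therefore within a constant factor of any method of sublogarithmic range.

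## 2 Problem Formulation and Preliminaries

This section recalls the model of [LNAC], followed by the local values and their decay.

### 2.1 Networked MDP and localized policies

The agents are the vertices $1,\dots,N$ of a connected undirected graph. Let $\mathcal N_i^r$ be the ball of radius $r$ around $i$, let $\mathcal N_i=\mathcal N_i^1$, and put $n_r=\max_i|\mathcal N_i^r|$. Local state and action spaces are finite. Transitions and policies factor as
$$P(s'\mid s,a)=\prod_iP_i(s_i'\mid s_{\mathcal N_i},a_{\mathcal N_i}),\qquad \pi_\theta(a\mid s)=\prod_i\pi_{\theta_i}(a_i\mid s_{\mathcal N_i^b}).$$
The reward $r_j$ depends on the states and actions in $\mathcal N_j^{r_R}$, and $|r_j|\le R_{\max}$. The parameter set is $\Theta=\prod_i\Theta_i$, where $\Theta_i$ is a Euclidean ball of radius $R_\Theta$ and dimension at most $d$. A displacement $v$ is *feasible* at $\theta$ if $\theta+v\in\Theta$. Unmarked norms are Euclidean.

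For an arbitrary initial law $\mu_0$ and a discount $\gamma\in(0,1)$, define
$$J_j(\theta)=\mathbb E\sum_{t\ge0}\gamma^tr_j(S_t,A_t),\qquad J=\frac1N\sum_jJ_j,\qquad J_b^\star=\max_\Theta J .$$

### 2.2 Value decomposition and spatial decay

Let $Q_j^\theta$ be the action-value of the reward $r_j$, so that $|Q_j^\theta|\le Q_{\max}:=R_{\max}/(1-\gamma)$. Let $\nu_\theta$ be the normalized discounted state–action occupancy. Each local policy is differentiable, has parameter-independent support, and has score $\psi_i^\theta=\nabla_{\theta_i}\log\pi_{\theta_i}$. The policy-gradient theorem (Sutton et al., 1999) gives
$$\nabla_{\theta_i}J_j(\theta)=\frac1{1-\gamma}\mathbb E_{\nu_\theta}[\psi_i^\theta Q_j^\theta].\tag{1}$$
We write $L>0$ for a uniform bound on $\|\psi_i^\theta\|$, and $L'\in[0,\infty]$ for a uniform Lipschitz constant of $\theta_i\mapsto\psi_i^\theta$.

**Definition 2.1** (Exponential decay property). The $(c,\rho)$ decay property, with $c>0$ and $\rho\in(0,1)$, holds if
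$$|Q_j^\theta(s,a)-Q_j^\theta(\tilde s,\tilde a)|\le c\rho^{r+1}$$
for all $\theta\in\Theta$, all $j$, all $r\ge r_R$, and all pairs that agree on $\mathcal N_j^r$.

We assume this property throughout and use the abbreviations
$$\delta_r=\frac{c\rho^{r+1}}{1-\gamma},\qquad \Sigma_{\kappa,r}=L\sum_{t=\kappa}^{r-1}\delta_t\sqrt{n_{t+1}},\qquad \Lambda=\frac{R_{\max}(L^2+L')}{(1-\gamma)^2}.$$
The value $r=\infty$ is allowed, with $\delta_\infty=0$ and the convention $\infty\cdot0=0$.

## 3 The Localized Neural Actor–Critic Method

We begin with the localized direction and our main estimate for it, and then describe the critic and two actor updates. Fix $\kappa\ge\max\{r_R,b\}$.

### 3.1 Localized policy-gradient direction

Keeping only the rewards within $\kappa$ hops gives the direction $g_\kappa$ with blocks
$$g_{i,\kappa}(\theta)=\frac1N\sum_{j\in\mathcal N_i^\kappa}\nabla_{\theta_i}J_j(\theta).$$
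When the domination constant has order $1/N$, an analysis through the norm of the bias produces a floor proportional to $\sqrt N\|\nabla J-g_\kappa\|$. This quantity need not be bounded.

**Example 3.1** (Unbounded bias). Take a complete $\lambda$-ary tree of depth $D>\kappa$, with $\lambda\ge2$, binary states and actions, zero initial state, and $\gamma=\rho$. The next state of the root is its action, and every other agent copies its parent's state. Let $r_j=c(1-\rho)s_j$ and $\pi_{\theta_i}(1)=\frac12+\theta_i$, with $|\theta_i|\le\frac14$.

Information travels one hop per step, so Definition 2.1 holds. An agent at depth $k$ has $J_j=c\rho^{k+1}(\frac12+\theta_{\rm root})$. Counting only the leaves and using $N\le2\lambda^D$ gives
$$\sqrt N\,\|\nabla J-g_\kappa\|\ge c\rho\,(\rho\sqrt\lambda)^D/\sqrt2 .$$
This grows polynomially in $N$ when $\rho^2\lambda>1$.

The actor, however, only pairs the bias with feasible displacements.

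**Lemma 3.2** (Bias along feasible displacements). *Suppose that $J$ is $(\ell/N)$-smooth on $\Theta$. For every $\theta\in\Theta$, every feasible $v$, and every $r\in\{\kappa,\kappa+1,\dots,\infty\}$,*
$$|\langle\nabla J(\theta)-g_\kappa(\theta),v\rangle|\le\Big(\Sigma_{\kappa,r}+\sqrt{2(\ell+n_\kappa\Lambda)\delta_r}\Big)\frac{\|v\|}{\sqrt N}+2\delta_r .$$

The proof is in Appendix B. For finite $r$, the bound does not involve the growth of the graph beyond radius $r$.

### 3.2 Neural critic and actor update

Let $Y_j$ be the state–action configuration on $\mathcal N_j^\kappa$ under $\nu_\theta$, and let $Y_j^+$ be its successor. The critic target $Q_{j,\kappa}^\theta$ is the fixed point of $f\mapsto\mathbb E[r_j+\gamma f(Y_j^+)\mid Y_j=\cdot\,]$. By [LNAC, Proposition 3.2 and eq. (30)],
$$|Q_j^\theta(S,A)-Q_{j,\kappa}^\theta(Y_j)|\le\delta_\kappa\qquad\nu_\theta\text{-almost surely}.\tag{2}$$

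**Algorithm 1** ([LNAC]). Start from $\theta_0\in\Theta$. For $t=0,\dots,T-1$:

1. Each agent $j$ trains a neural critic on $Y_j$ with $K$ temporal-difference steps. Its output, clipped to $[-Q_{\max},Q_{\max}]$, is $\overline Q_{j,t}$.
2. Independently of the critics, run the system under $\pi_{\theta_t}$, restarting from $\mu_0$ with probability $1-\gamma$ per step. Discard $H_{\rm a}$ steps and record $M$ samples. Agent $j$ sends its critic value $q_{j,k}$ at sample $k$ to $\mathcal N_j^\kappa$.
3. With $\psi_{i,k}$ denoting its score at sample $k$, agent $i$ sets
$$h_{i,t}=\frac1{MN(1-\gamma)}\sum_{k=1}^M\psi_{i,k}\sum_{j\in\mathcal N_i^\kappa}q_{j,k},\qquad\theta_{i,t+1}=\Pi_{\Theta_i}(\theta_{i,t}+\alpha h_{i,t}).$$

From now on, $\ell:=N/\alpha$.

**Algorithm 2** (Likelihood-ratio actor). Keep the critics and messages, but draw the $M$ actor samples independently from $\nu_{\theta_t}$, by stopping trajectories at geometric times. Let $V_i$ be the set of feasible displacements of block $i$ with $\|v_i\|\le1/L$. Define
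$$u_i(v_i)=\frac{\pi_{\theta_{i,t}+v_i}(A_i\mid S_{\mathcal N_i^b})}{\pi_{\theta_{i,t}}(A_i\mid S_{\mathcal N_i^b})}-1,\qquad \widehat F_i(v_i)=\frac1{M(1-\gamma)}\sum_{k=1}^Mu_{i,k}(v_i)\sum_{j\in\mathcal N_i^\kappa}q_{j,k},$$
where $u_{i,k}$ is $u_i$ evaluated at sample $k$. Agent $i$ moves by a maximizer over $V_i$ of
$$\widehat F_i(v_i)-\ell_1\|v_i\|^2,\qquad \ell_1=\ell+n_\kappa\Lambda_0,\quad\Lambda_0=\frac{12R_{\max}L^2}{(1-\gamma)^2}.$$
This is a per-agent form of the surrogate of Kakade & Langford (2002) and Schulman et al. (2015).

## 4 Finite-Time Convergence Analysis

We state the accuracy of the actor direction, then the policy guarantees, and finally the lower bound.

### 4.1 Critic and policy-gradient accuracy

The following two assumptions are those of [LNAC]. Write $\mathcal G_\alpha(\theta)=\alpha^{-1}(\Pi_\Theta(\theta+\alpha\nabla J(\theta))-\theta)$, and let $\mathcal H_t$ be the history up to the choice of $\theta_t$.

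**Assumption 4.1** (Policy regularity). (i) $L<\infty$. (ii) $J$ is $L_J$-smooth on $\Theta$. (iii) For some $\mu,C_{\rm hc}>0$ and $\varepsilon_{\rm bias}\ge0$,
$$\sqrt\mu\,(J_b^\star-J(\theta))\le\|\mathcal G_\alpha(\theta)\|+C_{\rm hc}\sqrt{\varepsilon_{\rm bias}}\qquad\text{for all }\theta\in\Theta .$$

**Assumption 4.2** (Critic accuracy). For all $j$ and $t$, $\ \mathbb E\big[\|\overline Q_{j,t}-Q_{j,\kappa}^{\theta_t}\|_{L_2(\nu_{\theta_t})}^2\mid\mathcal H_t\big]\le\varepsilon_{\rm TD}^2$.

Put $\bar\mu=N\mu$ and $B_{\rm bias}=C_{\rm hc}\sqrt{\varepsilon_{\rm bias}/\mu}$. Our bounds hold for all values of $\ell$ and $\bar\mu$, and "independent of $N$" means that $N$ does not appear once these constants are given. In the example family of [LNAC, Proposition E.14], with $\alpha=1/L_J$, both are independent of $N$ and one may take $B_{\rm bias}=0$.

With $C_\gamma=1+8\gamma/(1-\gamma)$, define
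$$\varepsilon_{\rm stat}=\frac L{1-\gamma}\Big[\sqrt{n_\kappa}\,\varepsilon_{\rm TD}+n_\kappa Q_{\max}\Big(2\gamma^{H_{\rm a}/2}+\sqrt{C_\gamma/M}\Big)\Big],$$
$$\Phi_\kappa=\frac{L\sqrt{n_\kappa}\,\delta_\kappa}{1-\gamma}+\inf_{\kappa\le r\le\infty}\Big\{\Sigma_{\kappa,r}+3\sqrt{(\ell+n_\kappa\Lambda)\delta_r}\Big\}.\tag{3}$$

**Proposition 4.3** (Accuracy of the actor direction). *Suppose that Assumptions 4.1(i)–(ii) and 4.2 hold and $\alpha\le1/L_J$. For each $t$ and $r\ge\kappa$ there is a random variable $X_t\ge0$ such that, simultaneously for all feasible $v$,*
$$|\langle h_t-\nabla J(\theta_t),v\rangle|\le X_t\|v\|/\sqrt N+2\delta_r,$$
*and*
$$\mathbb E[X_t^2\mid\mathcal H_t]^{1/2}\le\Sigma_{\kappa,r}+\sqrt{2(\ell+n_\kappa\Lambda)\delta_r}+\frac{L\sqrt{n_\kappa}\,\delta_\kappa}{1-\gamma}+\varepsilon_{\rm stat}.$$

This proposition and the results of Section 4.2 are proved in Appendix C.

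### 4.2 Finite-time policy guarantee

**Theorem 4.4** (Size-independent suboptimality). *Suppose that Definition 2.1 and Assumptions 4.1–4.2 hold. Run Algorithm 1 with $\alpha\le1/L_J$, and let $\mathcal E=\Phi_\kappa+\varepsilon_{\rm stat}$. Then, for every $T\ge1$,*
$$\mathbb E[J_b^\star-J(\theta_T)]\le\frac{8\ell}{\bar\mu T}+\frac{4\mathcal E}{\sqrt{\bar\mu}}+\frac{3\mathcal E^2}{2\ell}+B_{\rm bias}.\tag{4}$$
*Without clause (iii), an independent uniform index $\tau\in\{0,\dots,T-1\}$ satisfies*
$$N\,\mathbb E\|\mathcal G_\alpha(\theta_\tau)\|^2\le\frac{16\ell Q_{\max}}T+12\mathcal E^2.\tag{5}$$
*Both bounds also hold with $\mathcal E=\sqrt N\varepsilon_{\rm AC}$, for any $\varepsilon_{\rm AC}$ with $\mathbb E\|h_t-\nabla J(\theta_t)\|^2\le\varepsilon_{\rm AC}^2$ for all $t$.*

The last clause and (5) recover Theorem 4.5 of [LNAC], with $12$ in place of its constant $10$. The improvement comes from $\Phi_\kappa$.

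**Corollary 4.5** (The localization floor). *Suppose that $n_t\le A_0\lambda^t$ for all $t$, that $\rho^2\lambda>1$, and that $L'<\infty$. Then, for all $c\in(0,1]$,*
$$\Phi_\kappa\le C\,c^\omega,\qquad\omega=\frac{\log\lambda}{2\log(\rho\lambda)},\tag{6}$$
*where $C$ depends only on $A_0,\lambda,\rho,\gamma,\kappa,L,\Lambda,\ell$. Every graph of maximum degree $\Delta\ge3$ satisfies the growth condition with $A_0=3$ and $\lambda=\Delta-1$.*

Formula (3) also covers the other regimes.

- If $\rho^2\lambda=1$, it gives $\mathcal O(c\log(e/c))$.
- If $\rho^2\lambda<1$, the choice $r=\infty$ gives $\mathcal O(c(\rho\sqrt\lambda)^\kappa)$. This case needs neither interpolation nor $L'<\infty$.
- On an arbitrary graph, $r=\kappa$ gives $\mathcal O(\sqrt c)$ with a constant that involves the graph only through $n_\kappa$. When $r_R=b=\kappa=0$, this covers even the complete graph, with no messages.

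Under its network hypotheses, [LNAC, Proposition 4.3] gives $\varepsilon_{\rm TD}\le A_{\rm crit}K^{-1/4}+\chi_m$, where $\chi_m$ is a representation error. By (4), accuracy $\epsilon$ above the floor then costs $T=\mathcal O(\epsilon^{-1})$ iterations and $\mathcal O(\epsilon^{-5})$ transitions. The corresponding orders in [LNAC] are $\epsilon^{-2}$ and $\epsilon^{-6}$.

The only hypothesis of Corollary 4.5 on the policy that [LNAC] does not make is $L'<\infty$. It holds for softmax policies with bounded features. Algorithm 2 removes it.

**Theorem 4.6** (Bounded scores suffice). *Suppose that Definition 2.1 and Assumptions 4.1–4.2 hold and $\alpha\le1/L_J$, with $L'=\infty$ allowed. Let $\Phi_\kappa^0$ be (3) with $\Lambda$ replaced by $0$, and put*
$$\mathcal E_0=\Phi_\kappa^0+\varepsilon_{\rm TD}+(d\log(3M)/M)^{1/4}.$$
*Then Algorithm 2 satisfies*
$$\mathbb E[J_b^\star-J(\theta_T)]\le C\big(T^{-1}+\mathcal E_0+\mathcal E_0^2\big)+B_{\rm bias},$$
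*where $C$ depends only on $L,R_\Theta,R_{\max},\gamma,n_\kappa,\ell,\bar\mu$. Under the growth conditions of Corollary 4.5, $\Phi_\kappa^0$ obeys (6).*

*Remark 4.7* (Attaining the floor without a critic hypothesis). Draw the actor samples independently from $\nu_{\theta_t}$. Continue each for $G$ further steps, where $\mathbb P(G=k)=(1-\gamma)\gamma^k$, and send $q_j=r_j(S_G,A_G)/(1-\gamma)$. This message is bounded by $Q_{\max}$ and has conditional mean $Q_j^{\theta_t}$. The critic term (12) in the proofs is then absent, and the sampling terms are averages of independent variables with the same bounds. Both theorems therefore hold with $\varepsilon_{\rm TD}=0$.

### 4.3 Optimality of the floor

Consider instances with a deterministic initial state. An algorithm is *$R$-local* if each output block $\hat\theta_i\in\Theta_i$ is a function of:

- the whole graph, the policy class and the problem constants;
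- a shared random seed that is independent of the instance;
- the kernels, reward functions and initial states of the agents in $\mathcal N_i^R$.

The simulator's randomness can be placed in the seed. Hence a protocol that uses $R'$ environment steps and rounds of neighbor-to-neighbor messages, with restarts scheduled by the seed, is $\mathcal O(R')$-local. Message sizes and computation are unrestricted. With budgets independent of $N$, Algorithms 1 and 2 are $R$-local outside an event whose probability tends to zero as $R\to\infty$.

**Theorem 4.8** (Lower bound for all local algorithms). *Let $\Delta\ge3$, $\lambda=\Delta-1$, $\rho\in(\lambda^{-1/2},1)$ and $\gamma=\rho$. There are finite positive constants $L,L',R_{\max},\ell_0,\bar\mu,a$, depending only on $(\Delta,\rho)$, with the following property. For every $c\in(0,1]$ and every sufficiently large $N$ divisible by $4$, there are a $\Delta$-regular graph on $N$ vertices, a policy class with $b=0$, $d=2$ and $R_\Theta=1$, and a finite family of networked MDPs with $r_R=1$ such that:*

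1. *Every member has the $(c,\rho)$ decay property and $L'$-Lipschitz scores. It satisfies Assumption 4.1 with $L_J=\ell_0/N$, $\mu=\bar\mu/N$ and $\varepsilon_{\rm bias}=0$, for every $\alpha\le1/L_J$.*
2. *Every $R$-local algorithm with $R\le\frac14\log_\lambda N$ has $\mathbb E[J_b^\star-J(\hat\theta)]\ge a\,c^\omega$ on some member.*

The proof is in Appendix D. Together with Corollary 4.5 and Remark 4.7, the theorem shows that the best size-independent floor of a local algorithm on this problem class is $\Theta(c^\omega)$. Since $\omega<1$, this is much larger than the strength $c$ of the long-range coupling itself.

## 5 Conclusion

When neighborhoods grow too fast for spatial decay to control the gradient bias, smoothness of the return still controls the effect of that bias on the actor. The localized actor–critic therefore has a floor that does not grow with the network, on every bounded-degree graph. For $\rho^2(\Delta-1)>1$ we determined the worst-case order of this floor and showed that no algorithm of sublogarithmic range improves it.

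## A Related Work and Limitations

### A.1 Related work

**1) Localized RL for networked MDPs.** The decay property and the truncated gradient are due to Qu et al. (2020). The model, Algorithm 1 and Assumptions 4.1–4.2 come from [LNAC], which is the closest work. Wang et al. (2026) prove stationarity bounds whose uniformity in $N$ rests on $\rho(\Delta-1)<1$ and a decay condition on the Hessian. Alfano & Rebeschini (2021) give dimension-free bounds for natural policy gradient under Dobrushin-type and transfer-error conditions. Zhang et al. (2026) and Chakraborty et al. (2026) treat average rewards under conditions on an influence matrix. We place no summability condition on the influences.

**2) Policy optimization with inexact gradients.** Converting an amplitude bound $\delta$ and a curvature bound $\ell$ into a slope bound $\sqrt{\ell\delta}$ is Landau's (1913) inequality. Gradient errors measured against feasible displacements appear in d'Aspremont (2008), Devolder et al. (2014) and Nabou et al. (2024). What we add is the two-range decomposition of Lemma B.2, which shows that spatial truncation produces such an error with constants independent of $N$. Rates of order $1/T$ under gradient domination, and recursions like Lemma C.1, are known for unlocalized methods (Yuan et al., 2022; Gaur et al., 2024; Zhang et al., 2025). Lemma B.3(a) is the usual smoothness calculation, as in Yuan et al. (2022).

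**3) Lower bounds for local algorithms.** Indistinguishability on locally tree-like graphs is a classical technique (Linial, 1992; Kuhn et al., 2016). Shihab (2026) uses a locality argument for distributed dynamic programming. Our construction also borrows graph signings (Bilu & Linial, 2006), the connection Laplacian (Bandeira et al., 2013) and Chebyshev-accelerated averaging (Scaman et al., 2017).

### A.2 Limitations

For $\rho^2(\Delta-1)>1$ our bound on the floor is small only when $c$ is small. Theorem 4.8 shows that this is unavoidable for local algorithms. Its instances have $\gamma=\rho$ and finite local state spaces that grow with $N$. We prove no lower bound for $\rho^2(\Delta-1)\le1$.

The term $B_{\rm bias}$ is inherited from [LNAC], and so is the representation error when neural critics are used. Algorithm 2 asks each agent to solve a possibly nonconcave problem in its own $d$ parameters. We have not optimized the sample exponent; in the single-agent setting, variance reduction reaches $\widetilde{\mathcal O}(\epsilon^{-2})$ under further smoothness (Fatkhullin et al., 2023).

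## B Technical Results for Spatial Localization

This appendix proves Lemma 3.2. Two elementary facts are used repeatedly.

First, actions are independent given the state. If each $w_i(S,A_i)$ has conditional mean zero given $S$, then
$$\mathbb E_{\nu_\theta}\Big(\sum_iw_i\Big)^2\le\sum_i\sup|w_i|^2.\tag{7}$$
Second, let $v^{j,t}$ be $v$ with the blocks outside $\mathcal N_j^t$ set to zero. It is feasible whenever $v$ is, because $\Theta$ is a product. Each block lies in at most $n_t$ balls, so
$$\sum_j\|v^{j,t}\|^2\le n_t\|v\|^2.\tag{8}$$

**Lemma B.1** (Distant parameters). *If $\theta,\theta'\in\Theta$ agree on $\mathcal N_j^t$ and $t\ge r_R$, then*
$$|J_j(\theta')-J_j(\theta)|\le\delta_t\min\{1,L\|\theta'-\theta\|\}.$$

*Proof.* The performance-difference identity (Kakade & Langford, 2002) reads
$$J_j(\theta')-J_j(\theta)=\frac1{1-\gamma}\mathbb E[Q_j^\theta(S,A')-Q_j^\theta(S,A)],$$
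where $(S,A')\sim\nu_{\theta'}$ and $A\sim\pi_\theta(\cdot\mid S)$. Couple $A$ and $A'$ so that they agree on $\mathcal N_j^t$. Definition 2.1 then gives the bound $\delta_t$.

Next put $v=\theta'-\theta$. By (1), the derivative of $J_j$ along the segment from $\theta$ to $\theta'$ is
$$\frac1{1-\gamma}\mathbb E\Big[Q_j\sum_{i\notin\mathcal N_j^t}\langle\psi_i,v_i\rangle\Big],$$
evaluated at the current point of the segment. Subtract from $Q_j$ its value when the actions outside $\mathcal N_j^t$ are replaced by fixed ones. Given $S$, the subtracted term is independent of those actions, so the expectation does not change. The difference is at most $c\rho^{t+1}$ in absolute value. By (7), the derivative is at most $\delta_tL\|v\|$ in absolute value. □

For fixed $\theta$, define the local surrogate $\widehat J(v)=\frac1N\sum_jJ_j(\theta+v^{j,\kappa})$. It satisfies $\widehat J(0)=J(\theta)$ and $\nabla\widehat J(0)=g_\kappa(\theta)$.

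**Lemma B.2** (Two-range decomposition). *For all feasible $v$ and all $\kappa\le r\le\infty$,*
$$|J(\theta+v)-\widehat J(v)|\le\Sigma_{\kappa,r}\|v\|/\sqrt N+\delta_r.\tag{9}$$

*Proof.* For finite $r$, write $J_j(\theta+v)-J_j(\theta+v^{j,\kappa})$ as
$$\sum_{t=\kappa}^{r-1}\big[J_j(\theta+v^{j,t+1})-J_j(\theta+v^{j,t})\big]+\big[J_j(\theta+v)-J_j(\theta+v^{j,r})\big].$$
By Lemma B.1, the $t$-th bracket is at most $L\delta_t\|v^{j,t+1}\|$ in absolute value, and the last is at most $\delta_r$. By Cauchy–Schwarz and (8), $\frac1N\sum_j\|v^{j,t+1}\|\le\sqrt{n_{t+1}/N}\,\|v\|$. Averaging over $j$ proves (9). The last bracket vanishes once $r$ exceeds the diameter, which covers $r=\infty$. □

**Lemma B.3** (Expansions of one local return). *Let $v$ be feasible at $\theta$.*

*(a) $|J_j(\theta+v)-J_j(\theta)-\langle\nabla J_j(\theta),v\rangle|\le\frac\Lambda2\|v\|^2$.*

*(b) If $\|v_i\|\le1/L$ for all $i$, then the ratios $u_i(v_i)$ based at $\theta$ have conditional mean zero given $S$, satisfy $|u_i(v_i)|\le2L\|v_i\|$, and*
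$$\Big|J_j(\theta+v)-J_j(\theta)-\frac1{1-\gamma}\mathbb E_{\nu_\theta}\Big[Q_j^\theta\sum_iu_i(v_i)\Big]\Big|\le\Lambda_0\|v\|^2.$$

*Proof.* (a) We may assume $L'<\infty$. Fix $t$, and let $\phi(x)$ be the expectation of $r_j(S_t,A_t)$ under $\theta+xv$. Let
$$Y=\sum_{k\le t}\sum_i\langle\psi_i^{\theta+xv}(S_k,A_{i,k}),v_i\rangle .$$
Then $\phi'=\mathbb E[r_jY]$ is Lipschitz, and $\phi''=\mathbb E[r_j(Y^2+\partial_xY)]$ almost everywhere. The summands of $Y$, ordered by $(k,i)$, are martingale differences. Hence $|\phi''|\le R_{\max}(t+1)(L^2+L')\|v\|^2$. Apply Taylor's formula and use $\sum_t\gamma^t(t+1)=(1-\gamma)^{-2}$.

(b) The mean is zero because the support does not depend on the parameter. Also $|\log(1+u_i)|\le L\|v_i\|\le1$, which gives $|u_i|\le2L\|v_i\|$.

Fix $t$ and list the ratios $u_i$ at times $k\le t$, ordered by $(k,i)$, as $w_1,w_2,\dots$. Under $\theta$ they are martingale differences, and $\sum_m\sup|w_m|^2\le x:=4(t+1)L^2\|v\|^2$. Put $Z_m=\prod_{l\le m}(1+w_l)$. The full product $Z$ is the likelihood ratio of the trajectory up to time $t$, and
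$$Z-1-\sum_mw_m=\sum_m(Z_{m-1}-1)w_m,\qquad\mathbb E(Z_m-1)^2\le e^x-1 .$$
If $x\le1$, this remainder has second moment at most $(e^x-1)x\le2x^2$. If $x>1$, its first absolute moment is at most $2+\sqrt x$. In both cases the first absolute moment is at most $3x$.

Multiply by $\gamma^tr_j(S_t,A_t)$, take expectations, and sum over $t$. By the Markov property, the terms $\sum_mw_m$ contribute $(1-\gamma)^{-1}\mathbb E_{\nu_\theta}[Q_j^\theta\sum_iu_i]$. The remainders contribute at most $\Lambda_0\|v\|^2$. □

*Proof of Lemma 3.2.* For $r=\infty$, apply (9) to $xv$, divide by $x$, and let $x\downarrow0$. For finite $r$ we may assume $\Lambda<\infty$. By Lemma B.3(a) and (8), for $x\in(0,1]$,
$$|\widehat J(xv)-J(\theta)-x\langle g_\kappa,v\rangle|\le\frac{n_\kappa\Lambda}{2N}x^2\|v\|^2.$$
Combine this with the smoothness of $J$ and with (9) at $xv$. Writing $p=(\ell+n_\kappa\Lambda)\|v\|^2/(2N)$, we obtain
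$$|\langle\nabla J-g_\kappa,v\rangle|\le\Sigma_{\kappa,r}\frac{\|v\|}{\sqrt N}+px+\frac{\delta_r}x.\tag{10}$$
If $p\ge\delta_r$, take $x=\sqrt{\delta_r/p}$, so that the last two terms sum to $2\sqrt{p\delta_r}$. Otherwise take $x=1$, so that they sum to at most $2\delta_r$. □

## C Proofs for the Finite-Time Analysis

### C.1 Accuracy of the actor direction

Condition on $\mathcal H_t$ and write $\theta=\theta_t$. Let $\bar\zeta^2=\frac1N\sum_j\|\overline Q_{j,t}-Q_j^\theta\|_{L_2(\nu_\theta)}^2$. Assumption 4.2 and (2) give
$$\mathbb E[\bar\zeta^2\mid\mathcal H_t]^{1/2}\le\varepsilon_{\rm TD}+\delta_\kappa.\tag{11}$$
Suppose that each $w_i(S,A_i)$ has conditional mean zero and $|w_i|\le C\|v_i\|$. For every realization of the critics, Cauchy–Schwarz, (7) and (8) give
$$\Big|\frac1N\sum_j\mathbb E_{\nu_\theta}\Big[(\overline Q_{j,t}-Q_j^\theta)\sum_{i\in\mathcal N_j^\kappa}w_i\Big]\Big|\le C\sqrt{n_\kappa}\,\bar\zeta\,\frac{\|v\|}{\sqrt N}.\tag{12}$$

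*Proof of Proposition 4.3.* Let $\bar h$ be $h_t$ with the batch average replaced by $\mathbb E_{\nu_\theta}$. Taking $w_i=\langle\psi_i,v_i\rangle$ in (12) gives $\sqrt N\|\bar h-g_\kappa\|\le L\sqrt{n_\kappa}\,\bar\zeta/(1-\gamma)$.

By [LNAC, Lemma E.12], a restart-chain average of a vector statistic of norm at most $F$ is within $F(2\gamma^{H_{\rm a}/2}+\sqrt{C_\gamma/M})$ of its $\nu_\theta$-mean, in root mean square. Given the critics, this applies to $h_t$ with $F=n_\kappa LQ_{\max}/((1-\gamma)\sqrt N)$. Set
$$X_t=\Sigma_{\kappa,r}+\sqrt{2(\ell+n_\kappa\Lambda)\delta_r}+\sqrt N\|h_t-g_\kappa\|.$$
Since $L_J\le1/\alpha=\ell/N$, Lemma 3.2 gives the first claim. Minkowski's inequality and (11) give the second. □

### C.2 Projected ascent and proof of the main theorem

**Lemma C.1** (From ascent to the last iterate). *Suppose that Assumption 4.1(iii) holds. Suppose also that, for some $p>0$ and $z\ge0$ and all $t$,*
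$$\mathbb E[J(\theta_{t+1})-J(\theta_t)]\ge p\,\mathbb E\|\mathcal G_\alpha(\theta_t)\|^2-z.$$
*Then $\mathbb E[J_b^\star-J(\theta_T)]\le(p\mu T)^{-1}+\sqrt{z/(p\mu)}+z+B_{\rm bias}$.*

*Proof.* Put $x_t=\mathbb E[J_b^\star-J(\theta_t)]-B_{\rm bias}$ and $f=\sqrt{z/(p\mu)}$. Clause (iii) and Jensen's inequality give $x_{t+1}\le x_t-p\mu((x_t)_+^2-f^2)$. If $x_t\le f$, then $x_{t+1}\le f+z$. If $x_t>f$, then $x_{t+1}\le x_t-p\mu(x_t-f)^2$.

Thus $y_t=x_t-f-z$ stays nonpositive once it is nonpositive, and otherwise $y_{t+1}\le y_t-p\mu y_t^2$. If $y_T>0$, all earlier $y_t$ are positive and $1/y_{t+1}\ge1/y_t+p\mu$. Hence $y_T\le(p\mu T)^{-1}$. □

*Proof of Theorem 4.4.* Fix $r$, and put $e=X_t/\sqrt N$, $v'=\theta_{t+1}-\theta_t$ and $v=\alpha\mathcal G_\alpha(\theta_t)$. Both displacements are feasible. The projection inequality gives
$$\langle h_t,v'\rangle\ge\|v'\|^2/\alpha,\qquad\langle\nabla J(\theta_t),v\rangle\ge\|v\|^2/\alpha .$$
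Moreover, $v'$ maximizes $\mathcal M(w)=\langle h_t,w\rangle-\|w\|^2/(2\alpha)$ over feasible $w$. With Proposition 4.3, these facts yield
$$\mathcal M(v')\ge\frac{\|v'\|^2}{2\alpha},\qquad\mathcal M(v')\ge\mathcal M(v)\ge\frac{\|v\|^2}{2\alpha}-e\|v\|-2\delta_r .$$
By smoothness and Proposition 4.3, $J(\theta_{t+1})-J(\theta_t)\ge\mathcal M(v')-e\|v'\|-2\delta_r$. Averaging the two lower bounds on $\mathcal M(v')$ gives
$$\begin{aligned}J(\theta_{t+1})-J(\theta_t)&\ge\Big(\frac{\|v'\|^2}{4\alpha}-e\|v'\|\Big)+\Big(\frac{\|v\|^2}{4\alpha}-\frac{e\|v\|}2\Big)-3\delta_r\\&\ge\frac\alpha8\|\mathcal G_\alpha(\theta_t)\|^2-\frac3{2\ell}\big(X_t^2+2\ell\delta_r\big),\end{aligned}$$
where we used Young's inequality and $\alpha e^2=X_t^2/\ell$.

Now take expectations. We have $\mathbb EX_t^2+2\ell\delta_r\le((\mathbb EX_t^2)^{1/2}+\sqrt{2\ell\delta_r})^2$ and $2\sqrt2\le3$. Taking the infimum over $r$ therefore gives
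$$\mathbb E[J(\theta_{t+1})-J(\theta_t)]\ge\frac\alpha8\,\mathbb E\|\mathcal G_\alpha(\theta_t)\|^2-\frac{3\mathcal E^2}{2\ell}.$$
Lemma C.1, with $p\mu=\bar\mu/(8\ell)$, proves (4). Summing over $t$ and using $|J|\le Q_{\max}$ proves (5). For the last clause, repeat the argument with $X_t=\sqrt N\|h_t-\nabla J(\theta_t)\|$ and with $0$ in place of $\delta_r$. □

*Proof of Corollary 4.5.* Let $x=\log(1/c)/\log(\rho\lambda)$, so that
$$c(\rho\sqrt\lambda)^x=\sqrt{c\rho^x}=\lambda^{-x/2}=c^\omega .$$
Take $r=\kappa+\lceil x\rceil$ in (3). Since $\rho\sqrt\lambda>1$, summing the geometric series gives $\Sigma_{\kappa,r}\le Cc(\rho\sqrt\lambda)^x$. The square-root term is at most $C\sqrt{c\rho^x}$, and the first term is at most $Cc\le Cc^\omega$. When $\rho^2\lambda=1$, the same $r$ gives $\Sigma_{\kappa,r}\le Cc(x+1)$ and $\sqrt{c\rho^x}=c$. Finally, maximum degree $\Delta\ge3$ implies $n_t\le1+\Delta\frac{\lambda^t-1}{\lambda-1}\le3\lambda^t$. □

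### C.3 The likelihood-ratio actor

*Proof of Theorem 4.6.* Condition on $\mathcal H_t$ and the critics, and write $\theta=\theta_t$. Constants $C$ depend only on the quantities listed in the theorem.

*Step 1: sampling.* Let $F_i$ be the mean of $\widehat F_i$, and put $Y=\frac1N\sum_i\sup_{V_i}|\widehat F_i-F_i|$. On the convex set $V_i$, the ratio $u_i$ is bounded by $2$ and is $3L$-Lipschitz. The set $V_i$ has a $1/(LM)$-net of size at most $(3M)^d$. Hoeffding's inequality and a union bound over this net give $\mathbb EY\le C\sqrt{d\log(3M)/M}$.

*Step 2: a uniform model of $J$.* Put $X=\Sigma_{\kappa,r}+2L\sqrt{n_\kappa}\,\bar\zeta/(1-\gamma)$. Use (9), then Lemma B.3(b) at each $v^{j,\kappa}$ together with (8), and then (12) with $w_i=u_i(v_i)$. For all $v\in\prod_iV_i$ this gives
$$\begin{aligned}\Big|J(\theta+v)-J(\theta)-\frac1N\sum_i\widehat F_i(v_i)\Big|&\le\frac{n_\kappa\Lambda_0\|v\|^2}N+\frac{X\|v\|}{\sqrt N}+\delta_r+Y\\&\le\frac{\ell_1\|v\|^2}N+Z,\end{aligned}$$
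where $Z=X^2/(4\ell)+\delta_r+Y$. Choose $r$ to attain the infimum in $\Phi_\kappa^0$ within a factor of two. By (11) and Step 1, $\mathbb EZ\le C\mathcal E_0^2$.

*Step 3: ascent.* Apply Step 2 at the chosen displacement, use its maximality, and apply Step 2 again at any $v\in\prod_iV_i$. The result is
$$J(\theta_{t+1})\ge J(\theta+v)-2\ell_1\|v\|^2/N-2Z .$$
Take $v=x\alpha\mathcal G_\alpha(\theta)$ with $x=\min\{\ell/(8\ell_1),1/(2LR_\Theta)\}$. Each block of $\alpha\mathcal G_\alpha$ has norm at most $2R_\Theta$, so $v\in\prod_iV_i$. Smoothness and the projection inequality give $J(\theta+v)-J(\theta)\ge\frac{x\alpha}2\|\mathcal G_\alpha\|^2$. Also $2\ell_1\|v\|^2/N\le\frac{x\alpha}4\|\mathcal G_\alpha\|^2$.

Lemma C.1 now applies with $p\mu=x\bar\mu/(4\ell)$ and $z=C\mathcal E_0^2$. The bound on $\Phi_\kappa^0$ is the calculation of Corollary 4.5 with $\Lambda=0$. □

## D Proof of the Lower Bound

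Each agent will have a hidden preferred direction in the plane. Edge labels determine these directions globally, but reveal nothing about them on a tree. The immediate reward has slope $\epsilon$ along the hidden direction, except in a zone of width $\epsilon$ around the origin. Delayed rewards of size $\epsilon^2$ restore the slope in that zone, which makes $J$ gradient dominated. The main task is to deliver these rewards within the decay budget when $\epsilon$ has order $c^\omega$.

Notation introduced here is local to this appendix. We identify $\mathbb R^2$ with $\mathbb C$, with the real inner product. On $\mathbb C^N$ we write $\langle\cdot,\cdot\rangle_N=\frac1N\langle\cdot,\cdot\rangle$, with norm $\|\cdot\|_N$, and $\mathbf 1$ is the all-ones vector.

### D.1 Auxiliary functions and the graph

Let $\Omega$ be the set of cube roots of unity. Let $\mathbb D$ be the group of order six generated by multiplication by $e^{2\pi\mathrm i/3}$ and by conjugation. The function $\Upsilon(z)=|z|\cos(3\arg z)$ is $\mathbb D$-invariant and $3$-Lipschitz, and $\Upsilon(x)=x$ for real $x$.

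Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $0$ on $[0,\frac12]$ and $1$ on $[1,\infty)$. For $\epsilon\in(0,1]$ define
$$f(z)=\epsilon\,\Upsilon(z)\chi(|z|/\epsilon)\quad(z\in\mathbb C),\qquad g(x)=\epsilon x-f(x)\quad(x\in\mathbb R).$$
We have $f(z)=\epsilon^2f_1(z/\epsilon)$, where $f_1$ is a fixed smooth function that is homogeneous of degree one outside the unit disk. Hence, for an absolute constant $C_0\ge1$,
$$\|\nabla f\|,\,|g'|\le C_0\epsilon,\qquad\|\nabla^2f\|,\,|g''|\le C_0,\qquad|g|\le\epsilon^2.\tag{13}$$

Since $\rho\sqrt\lambda>1$, we can fix an integer $k\ge1$ with $2\lambda^{-k/2}\le q/4$, where $q=\rho^{k+1}$. Set
$$n=\Big\lceil\frac{\log(1/c)}{\log(\rho\lambda)}\Big\rceil,\qquad a_0=\frac{q^2\rho^2(1-\rho)^2}{192C_0},\qquad\epsilon=a_0\lambda^{-n/2}.$$
Then
$$c\rho^n\ge\lambda^{-n},\qquad\epsilon\ge a_0\lambda^{-1/2}c^\omega.\tag{14}$$

With $T_m$ denoting the Chebyshev polynomial, let
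$$P_m(x)=\frac{x+\Delta}{2\Delta}\cdot\frac{T_m(x/(2\sqrt\lambda))}{T_m(\Delta/(2\sqrt\lambda))}.$$
It has degree $m+1$, and $P_m(\Delta)=1$, $P_m(-\Delta)=0$. Since $T_m(\Delta/(2\sqrt\lambda))=\frac12(\lambda^{m/2}+\lambda^{-m/2})$, we have $|P_m|<2\lambda^{-m/2}$ on $[-2\sqrt\lambda,2\sqrt\lambda]$. By continuity there is $0<\iota\le\frac12(\Delta-2\sqrt\lambda)$ such that
$$|P_n|\le2\lambda^{-n/2}\quad\text{and}\quad|P_k|\le q/4\qquad\text{on }I=[-2\sqrt\lambda-\iota,\,2\sqrt\lambda+\iota].\tag{15}$$

We use two published results.

- For fixed $\Delta\ge3$ and $\iota>0$, a uniformly random $\Delta$-regular graph has all adjacency eigenvalues except the largest in $I$, with probability tending to one (Friedman, 2008).
- Every $\Delta$-regular graph has a signing of its edges whose signed adjacency matrix has all eigenvalues at most $2\sqrt\lambda$ (Marcus et al., 2015, Theorem 5.3).

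It suffices to treat $R=\lfloor\frac14\log_\lambda N\rfloor$. Take a random $\Delta$-regular graph on $N/2$ vertices. In the configuration model, exploring a ball of radius $R+1$ and its incident edges matches $\mathcal O(N^{1/4})$ half-edges. It therefore finds a cycle with probability $\mathcal O(N^{-1/2})$. The model is simple with probability bounded away from zero. For large $N$, some such graph thus satisfies Friedman's bound and has at least half of these balls inducing trees.

Our network is the bipartite double cover of this graph, with adjacency matrix $A$. It has three properties.

- **(G1)** The eigenvalues $\pm\Delta$ of $A$ are simple, and all others lie in $I$. In particular the network is connected.
- **(G2)** For at least half of the vertices $i$, the ball $\mathcal N_i^{R+1}$ induces a tree.
- **(G3)** There is a signing $\sigma$ whose matrix $A_\sigma$ has spectrum in $I$. Here we use that signed spectra of bipartite graphs are symmetric.

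For an edge $ij$, let $C_{ij}\in\mathbb D$ be the identity if $\sigma_{ij}=1$ and conjugation otherwise. The operator $(\mathsf Az)_i=\sum_{j\sim i}C_{ij}z_j$ acts as $A$ on real parts and as $A_\sigma$ on imaginary parts. So $\mathsf A\mathbf 1=\Delta\mathbf 1$, and the spectrum of $\mathsf A$ on $\mathbf 1^\perp$ lies in $I\cup\{-\Delta\}$.

The members of the family are indexed by $\tau\in\mathbb D^N$. The *label* of the oriented edge $ij$ is $U_{ij}=\tau_iC_{ij}\tau_j^{-1}$.

### D.2 Paying a global quantity in small local installments

For $\xi\in\Omega^N$, put $X_i=4\tau_i^{-1}\xi_i$ and $\hat p=\frac1N\sum_i\operatorname{Re}X_i$. Define
$$R_t=n+1+(k+1)t,\qquad\beta_t=\tfrac12c(1-\rho)^2\rho^{R_t+1}=\beta_0q^t.$$

**Lemma D.1** (Installments). *There are functions $m_j^{(t)}$, $t\ge0$, of the labels and the $\xi_i$ within $R_t$ hops of $j$ such that, for all $\tau$ and $\xi$,*
$$|m_j^{(t)}|\le\beta_t,\qquad\frac1N\sum_j\sum_{t\ge0}m_j^{(t)}=g(\hat p).$$

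*Proof. Step 1: local estimates.* Let $Z^{(t)}=P_k(\mathsf A)^tP_n(\mathsf A)X$ and $y_j^{(t)}=g(\Upsilon(Z_j^{(t)}))$. The vector $(\tau_jZ_j^{(t)})_j$ is obtained from $4\xi$ by the same polynomial, of degree $R_t$, with $U_{ij}$ in place of $C_{ij}$. Since $\Upsilon$ is $\mathbb D$-invariant, $y_j^{(t)}$ depends only on the labels and the $\xi_i$ within $R_t$ hops of $j$.

By (15), $\|Z^{(t)}-\hat p\mathbf 1\|_N\le8\lambda^{-n/2}q^t$. Since $\Upsilon(\hat p)=\hat p$, (13) gives
$$\|y^{(t)}-g(\hat p)\mathbf 1\|_N\le24C_0a_0\lambda^{-n}q^t.$$
By (14), $\beta_0\ge\frac12\rho^2(1-\rho)^2\lambda^{-n}$. The choice of $a_0$ then implies
$$\|y^{(0)}\|_N\le\epsilon^2\le q\beta_0,\qquad\|y^{(t+1)}-y^{(t)}\|_N\le\tfrac12q^2\beta_t.\tag{16}$$

*Step 2: spreading the unpaid part.* The bounds (16) hold in mean square, whereas the lemma needs a bound at every agent. Each agent therefore pays what its budget allows and averages the rest over its surroundings:
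$$D^{(0)}=y^{(0)},\qquad m_j^{(t)}=\operatorname{clip}_{[-\beta_t,\beta_t]}\big(D_j^{(t)}\big),$$
$$D^{(t+1)}=P_k(A)\big(D^{(t)}-m^{(t)}\big)+y^{(t+1)}-y^{(t)}.$$
By induction, $D_j^{(t)}$ and $m_j^{(t)}$ depend only on data within $R_t$ hops.

We claim that $\|D^{(t)}\|_N\le q\beta_t$ for all $t$. This holds at $t=0$ by (16). Assume it at $t$, and let $E=D^{(t)}-m^{(t)}$. Then $|E_j|\le|D_j^{(t)}|$, and also
$$|E_j|=(|D_j^{(t)}|-\beta_t)_+\le\frac{(D_j^{(t)})^2}{4\beta_t}.$$
So the mean of $E$ is at most $q^2\beta_t/4$ in absolute value. By (G1) and (15),
$$\|P_k(A)E\|_N\le\tfrac14q^2\beta_t+\tfrac q4\|E\|_N\le\tfrac12q^2\beta_t.$$
Adding (16) gives $\|D^{(t+1)}\|_N\le q^2\beta_t=q\beta_{t+1}$, which proves the claim.

Finally, $P_k(A)$ preserves coordinate sums. Hence $\sum_j\sum_{s<t}m_j^{(s)}=\sum_j(y_j^{(t)}-D_j^{(t)})$, and the right side tends to $Ng(\hat p)$. □

### D.3 The networked MDPs

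Put $W=(1+C_0+2C_0^2)/(\Delta-2\sqrt\lambda)$ and $B=2(1+W\Delta)$.

**Policies.** An action is a pair $(\xi_j,\zeta_j)\in\Omega\times\{\pm1\}$. For $|\theta_j|\le1$, its two components are drawn independently of each other and of the state, with
$$\mathbb P(\xi_j=\xi)=\tfrac13\big(1+\tfrac12\langle\theta_j,\xi\rangle\big),\qquad\mathbb E\zeta_j=\frac{f(\theta_j)-W\Delta|\theta_j|^2}B.$$
Then $\mathbb E[4\xi_j]=\theta_j$. All component probabilities are at least $\frac16$. By (13), their first two derivatives are bounded in terms of $\Delta$ alone. So $L$ and $L'$ depend only on $\Delta$.

**States and transitions.** The state of agent $j$ consists of a clock in $\{0,\dots,N+1\}$, its incident labels, and a record. A record is a partial list, indexed by agents, of incident labels and elements of $\Omega$. Initially the clock is $0$, the labels are $(U_{ji})_{i\sim j}$, and the record is empty.

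At each step the clock increases by one until it reaches $N+1$, and the labels stay fixed. At clock $0$, the record is set to the agent's own labels and action $\xi_j$. At other clocks, it is set to the union of the records in $\mathcal N_j$, with conflicts resolved by a fixed rule. Starting from the initial state, the record at time $t\ge1$ lists the labels and the time-zero actions $\xi_i$ on $\mathcal N_j^{t-1}$.

**Rewards.**

- At clock $0$, the reward is $B\zeta_j+16W\sum_{i\sim j}\langle\xi_j,U_{ji}\xi_i\rangle$.
- At clock $R_t+1<N$, it is $\gamma^{-(R_t+1)}m_j^{(t)}$, computed from the record.
- At clock $N$, the record covers the whole graph, and the reward is $\gamma^{-N}\sum_{t:R_t+1\ge N}m_j^{(t)}$.
- At all other clocks the reward is zero. It is also zero at a positive clock if the record cannot occur at that time in any member of the family.

Only the initial state depends on $\tau$. Since $\gamma=\rho$, rewards at positive clocks are at most $c(1-\rho)/2$ in absolute value. We may therefore take $R_{\max}=B+16W\Delta$.

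**Decay.** Take any two state–action pairs, reachable or not, that agree on $\mathcal N_j^r$ with $r\ge1$. Use the same later actions in both trajectories. The rewards of $j$ agree at time $0$. At times $1\le t\le r$ the states agree on $\mathcal N_j^{r-t}$, so the rewards agree again. All clocks are positive after time $0$. The two action-values therefore differ by at most $c(1-\rho)\sum_{t>r}\rho^t=c\rho^{r+1}$.

### D.4 Smoothness and gradient domination

Use the orthogonal coordinates $z_i=\tau_i^{-1}\theta_i$, which preserve $\Theta$. Put
$$p=\tfrac1N\textstyle\sum_i\operatorname{Re}z_i,\qquad w=z-p\mathbf 1,\qquad u=1-p\in[0,2],\qquad s=\|w\|_N\le1 .$$
Let $\mathsf L=\Delta\,\mathrm{Id}-\mathsf A$. Then $\mathsf L\mathbf 1=0$ and $\|\mathsf L\|\le2\Delta$. Since $w\perp\mathbf 1$, the choices of $\iota$ and $W$ give
$$2W\langle w,\mathsf Lw\rangle_N\ge(1+C_0+2C_0^2)s^2.\tag{17}$$
By Lemma D.1 and the invariance of $f$,
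$$J=\frac1N\sum_if(z_i)-W\langle z,\mathsf Lz\rangle_N+\Psi(z),\qquad\Psi(z)=\mathbb E\,g(\hat p).$$

*Smoothness.* The variables $\operatorname{Re}X_i\in\{4,-2\}$ are independent, with means $x_i=\operatorname{Re}z_i$ and variances at most $9$. So $\Psi$ is a multi-affine function of $(x_i)$. The derivative $N\partial_{x_i}\Psi$ is the expected average of $g'$ over an interval of length $6/N$ that contains $\hat p$. Hence
$$e_i:=N\partial_{x_i}\Psi-g'(p)\quad\text{satisfies}\quad|e_i|\le9C_0/\sqrt N\le\epsilon^2/12,\tag{18}$$
where the last inequality holds for large $N$. Taking second differences in the same way gives $|N\partial_{x_i}\partial_{x_j}\Psi|\le C_0/N$. Therefore $J$ is $(\ell_0/N)$-smooth, with $\ell_0=4W\Delta+2C_0$.

*The gap.* Since $f(p)+g(p)=\epsilon p$,
$$J=\epsilon p-W\langle w,\mathsf Lw\rangle_N+\Big[\frac1N\sum_if(z_i)-f(p)\Big]+[\Psi(z)-g(p)].$$
By conjugation symmetry, $\nabla f(p)$ is real, so $\sum_i\langle\nabla f(p),w_i\rangle=0$. The first bracket is thus at most $C_0s^2/2$ in absolute value. By (18) and $x_i\le1$, the second bracket changes by at most $\epsilon^2u/12$ between $z$ and $\mathbf 1$. With (17), we obtain
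$$\tfrac12\epsilon u\le J(\mathbf 1)-J(z)\le\ell_0(\epsilon u+s^2).\tag{19}$$
In particular $J_b^\star=J(\mathbf 1)$.

*The gradient mapping.* The vector $\Gamma=N\nabla J$ has blocks
$$\Gamma_i=\epsilon-2W(\mathsf Lw)_i+\nabla f(z_i)-\nabla f(p)+e_i,$$
so $\|\Gamma\|_N\le2\epsilon+\ell_0s$. The displacement $v=\epsilon u\mathbf 1-w$ is feasible, because $z+v=(p+\epsilon u)\mathbf 1$. It satisfies $\|v\|_N\le\epsilon u+s\le2\epsilon+s$. Since $x_i\le1$, we also have $\frac1N\sum_i|x_i-p|\le2u$, and hence $\frac1N\sum_i|\operatorname{Re}v_i|\le3u$.

By (17), (18) and the inequality $C_0s\epsilon u\le\frac14\epsilon^2u+2C_0^2s^2$,
$$\langle\nabla J,v\rangle=\langle\Gamma,v\rangle_N\ge\epsilon^2u+2W\langle w,\mathsf Lw\rangle_N-C_0s(\epsilon u+s)-\tfrac14\epsilon^2u\ge\tfrac12\epsilon^2u+s^2.$$
The projection inequality $\langle\nabla J-\mathcal G_\alpha,v-\alpha\mathcal G_\alpha\rangle\le0$ implies
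$$\langle\nabla J,v\rangle\le\|\mathcal G_\alpha\|\big(\alpha\|\nabla J\|+\|v\|\big).$$
For $\alpha\le N/\ell_0$, the last factor is at most $\sqrt N(4\epsilon+2s)$. Moreover $(\epsilon u+s^2)(\epsilon+s)\le3(\epsilon^2u+s^2)$, because $\epsilon us\le\epsilon^2u+\frac12s^2$ and $\epsilon+s\le2$. Combining these bounds with (19),
$$\sqrt N\|\mathcal G_\alpha\|\ge\frac{\epsilon^2u+s^2}{8(\epsilon+s)}\ge\frac{\epsilon u+s^2}{24}\ge\frac{J_b^\star-J}{24\ell_0}.$$
This proves part 1 of Theorem 4.8, with $\bar\mu=(24\ell_0)^{-2}$.

### D.5 Local indistinguishability

Draw $\tau$ uniformly from $\mathbb D^N$, and let $i$ be a vertex as in (G2). An $R$-local output $\hat\theta_i$ depends on $\tau$ only through the labels of the tree induced by $\mathcal N_i^{R+1}$. For each fixed $\tau_i$, the values $\tau_j$ at the other vertices of this tree are in bijection with the labels of its edges, oriented away from $i$. These labels are therefore uniform and independent of $\tau_i$. It follows that $\hat\theta_i$ is independent of $\tau_i$.

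The elements of $\mathbb D$ average to the zero map, so $\mathbb E\operatorname{Re}(\tau_i^{-1}\hat\theta_i)=0$. At every other vertex this expectation is at most $1$. By (G2), the output has $\mathbb Ep\le\frac12$. Now (19) and (14) give
$$\mathbb E[J_b^\star-J(\hat\theta)]\ge\frac\epsilon4\ge\frac{a_0}{4\sqrt\lambda}\,c^\omega .$$
Some $\tau$ attains at least this average. This proves part 2 of Theorem 4.8, with $a=a_0/(4\sqrt\lambda)$. □
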